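# Audited Replay: The Price of Ensuring That Historical Data Never Hurts in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm given correct historical data might be expected to do at least as well as it would without it. We show that this requirement conflicts with using the data optimally, and we determine the trade-off. Take $K$ arms, horizon $T$, and $H_a$ historical samples of arm $a$, and require that adding data never multiplies the regret on any instance by more than $\lambda$. Up to logarithms, the minimax regret is then $T/\sqrt{1+\min\{\tau(H),\,\min_aH_a+\lambda T/K\}}$, where $\tau(H)$ is the water-filling level of the unconstrained problem. In particular, every minimax optimal warm start has an instance on which the data multiplies its regret by $\tilde\Omega(K)$. At $\lambda=1$ the rate is attained by Audited Replay, a meta-algorithm that, for any base algorithm, makes the expected reward of every round exactly nondecreasing in every $H_a$. It also attains the optimal asymptotic regret with historical data. Finally, Banerjee et al. conjectured that their independence of irrelevant data (IIData) property is necessary for such monotonicity. We show that IIData rules it out.

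## 1. Introduction

Bandit algorithms are often launched with a log of past observations in hand. Two general ways of using such a log are studied by Banerjee et al. (2022). Full Start feeds the whole log to a base algorithm before the first round. Artificial Replay feeds it a logged sample whenever it asks for an arm that has one. With UCB as the base algorithm, both have regret *bounds* that fall as the log grows.

A smaller bound does not imply smaller regret. As a warm-up, suppose that $K-1$ arms are well covered by the log, one arm is new, and all means are nearly equal. Without the log, UCB gives the new arm about $T/K$ pulls. With the log, the new arm is the only uncertain one, and UCB concentrates on it. If the other arms are tied and the new arm is slightly worse, the log has multiplied the regret by about $K$.

### 1.1. Historical Data Can Hurt

The data in this example is neither biased nor corrupted. One might hope that a better algorithm would avoid the problem, so that a practitioner could supply all available data without risk. Banerjee et al. (2022, Section 4.1) raise this issue and conjecture that the gains from historical data can be monotone only for algorithms with their IIData property. We ask:

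- *Can an algorithm guarantee, on every instance, that more historical data never increases its regret?*
- *Can this guarantee be added to an arbitrary base algorithm?*
- *How much is a dataset worth to an algorithm that must limit the harm it can do?*

### 1.2. Our Contributions

Our first contribution is **Audited Replay**. For any base algorithm, instance and round, its expected reward is nondecreasing in the number of historical samples of each arm (Theorem 1). This holds with no error term. With kl-UCB or Thompson sampling as the base, its regret on Bernoulli arms is at most
$$\sum_{a:\Delta_a>0}\Delta_a\Big(\frac{\log T}{\mathrm{kl}(\mu_a,\mu^*)}-H_a\Big)_++o(\log T),$$
which is optimal even without the monotonicity requirement (Theorem 3).

Our second contribution is the worst-case price of avoiding harm. If data that misses one arm improves an algorithm's worst-case regret over $\sqrt{KT}$ by a factor $s$, whichever arm is missed, then such data multiplies its regret on some instance by $\Omega(s^2)$ (Theorem 5). We determine the whole trade-off, for every dataset and harm level, up to logarithms (Theorem 6). For an algorithm that is never harmed, the worst-case value of a dataset is set by its *least* covered arm alone. This can cost a factor $\sqrt K$, and in metric bandits it can cost a power of $T$ (Corollary 1).

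Finally, we show that a single historical sample can hurt Artificial Replay, for every base algorithm that ever changes arms. The same therefore holds for every such IIData algorithm (Theorem 4). Read as a statement about expected regret in $K$-armed bandits, the conjecture above is false: monotone learning algorithms exist, and none of them is IIData.

### 1.3. Related Work

**Historical data and bandits.** Shivaswamy and Joachims (2012) analyzed UCB with historical data. Feeding stored samples to a black-box algorithm also appears in the queue methods of Joulani et al. (2013) and Mandel et al. (2015). Cheung and Lyu (2024) and Sentenac et al. (2025) determine the unconstrained minimax regret up to logarithms. This is the case $\lambda\ge K$ of Theorem 6. Hou et al. (2026) give an asymptotically optimal warm start for Bernoulli arms. None of these guarantees compares an algorithm with itself across datasets. Cheung and Lyu also prove an impossibility result for data of unknown bias, whereas our lower bounds use unbiased data.

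**Monotone learning.** In classification, Pestov (2022) constructed a consistent learner whose expected error never increases with the sample size. Bousquet et al. (2022) showed that every learner can be made monotone at little cost. We borrow their idea of withholding a little performance and releasing it as data arrives. Our setting has $K$ separate sample sizes and interactive data collection, and Theorem 6 shows that no comparably cheap transformation exists here. In ranking and selection, Peng et al. (2015) observed that extra samples can lower the probability of correct selection.

**Lower bounds and trade-offs.** Lattimore (2015) determines the price of favoring particular arms, and Sentenac et al. (2025) balance regret against performance relative to the logging policy. Our lower bounds combine the change of measure of Garivier et al. (2019) with the classical argument that an unbiased test has constant size on the boundary of the null (Lehmann and Romano 2005).

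## 2. Preliminaries

### 2.1. Stochastic Bandit Model

There are $K\ge2$ arms and a known horizon $T\ge2$. An instance $\nu$ gives each arm a reward distribution on $[0,1]$ with mean $\mu_a$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. We write $\mathrm{kl}$ for the Bernoulli divergence. The constant $C$ is universal.

**Historical data.** As in Banerjee et al. (2022), the algorithm receives $H_a$ independent samples of each arm $a$, where the *profile* $H\in\mathbb Z_{\ge0}^K$ is deterministic. Let $h=\min_aH_a$.

**Online structure.** A warm-start algorithm $\pi$ is a randomized rule, defined for all profiles, that chooses arms $A_1,\dots,A_T$ using the historical data and its past observations. Define
$$\mathrm{Reg}(\pi,\nu,H)=\mathbb E\sum_{t=1}^T\Delta_{A_t},\qquad W(\pi,H)=\sup_\nu\mathrm{Reg}(\pi,\nu,H).$$
The expectation includes the historical data. A *base algorithm* $\Pi$ is an ordinary bandit algorithm, possibly randomized, that uses no historical data.

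**Reward stacks.** We give each arm a stack $X_{a,1},X_{a,2},\dots$ of independent samples (Lattimore and Szepesvári 2020). Its first $H_a$ entries are the historical data. Later entries can be revealed, in order, by playing $a$. This puts all profiles on one probability space.

### 2.2. Harm and Data-Monotonicity

**Definition 1.** Let $\lambda\ge1$. An algorithm $\pi$ is **$\lambda$-data-monotone** if
$$\mathrm{Reg}(\pi,\nu,H')\le\lambda\,\mathrm{Reg}(\pi,\nu,H)$$
for all $\nu$ and all $H\le H'$ (coordinatewise). It is **$\lambda$-harmless** if this holds whenever $H=0$. We omit $\lambda$ when it equals $1$.

Our lower bounds assume only the weaker property, and our algorithms have the stronger one.

The *water level* $\tau(H)$ is the solution of $\sum_a(\tau-H_a)_+=T$. It satisfies $h+T/K\le\tau(H)\le h+T$. We will show that the value of a dataset at harm level $\lambda$ is measured by
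$$\tau_\lambda(H)=\min\{\tau(H),\ h+\lambda T/K\}.$$

## 3. Audited Replay

When the base algorithm asks for a sample that is in the log, one online round is freed. Artificial Replay gives this round to the base algorithm's next request, which may be a worse arm. We instead give it to an arm chosen by an *audit* of the current request.

### 3.1. Case Study: Two Arms

Suppose that the base algorithm asks for arm $a$, and let $b$ be the other arm. If no logged sample is left, we play $b$ with a small probability $p$, and $a$ otherwise. If a logged sample is left, we play $b$ when a one-sided test of size *exactly* $p$, run on held-out samples, rejects $\mu_b\le\mu_a$.

Let $\beta$ be the rejection probability. The logged sample changes the expected reward by $(\beta-p)(\mu_b-\mu_a)$. The two factors have the same sign, so the change is nonnegative on every instance.

With more arms there is a further difficulty. New data on a third arm can divert play from the best arm to one that is worse by an undetectable amount. The weights below are designed to pay for such diversions.

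### 3.2. The Audit

Let $J=\lceil2\log_2T\rceil$ and $M=KJ$. The audit takes an arm $a$, a tolerance $\gamma\in(0,1/4]$, and, for each arm $b$, the first $d_b$ terms of a sequence $Y_{b,1},Y_{b,2},\dots$ of independent samples of $b$. Set
$$p=\frac{\gamma}{2M^3},\qquad L=\log\frac1p,\qquad r_j=\sqrt{2L/2^j}.$$
A *candidate* is a pair $i=(b,j)\in[K]\times[J]$. It is *available* if $\min\{d_a,d_b\}\ge2^{j+1}$. Let $I$ be the set of available candidates.

1. **Estimate.** For $i=(b,j)\in I$, use the odd samples to form
$$\ell_i=2^{-j}\sum_{s\le2^j}(Y_{b,2s-1}-Y_{a,2s-1})-3r_j,\qquad e_i=4r_j.$$

2. **Test.** For $i=(b,j)\in I$, toss $2^j$ independent coins with success probabilities $(1+Y_{b,2s}-Y_{a,2s})/2$, $s\le 2^j$. If $z$ of them succeed, set
$$\varphi_i=\min\Big\{1,\frac{(p-\mathbb P(Z>z))_+}{\mathbb P(Z=z)}\Big\},\qquad Z\sim\mathrm{Bin}(2^j,1/2).$$
This is the randomized one-sided binomial test of size exactly $p$.

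3. **Weight.** Define
$$q_i(u)=\frac{\exp\big((\ell_i-u)_+/(2e_i)\big)-1}{M},\qquad v(I)=\min\Big\{u\ge0:\sum_{i\in I}q_i(u)\le1\Big\}.\tag{1}$$
For $i\in I$ let $x_i(I)=q_i(v(I))\,v(I)/\ell_i$ if $\ell_i>0$, and $x_i(I)=0$ otherwise. Set
$$w_i=(1-2\gamma)\,x_i(I)+\gamma|I|/M^2.$$

4. **Select.** Choose candidate $i$ with probability $p+w_i(\varphi_i-p)$ if $i\in I$, and with probability $p$ if $i\notin I$, and return its arm. With the remaining probability return $a$.

Since $q_i(u)>0$ only when $\ell_i>u$, we have $\sum_ix_i(I)\le1$. The probabilities in Step 4 are therefore nonnegative and sum to at most $Mp+1-\gamma\le1$. When $I=\emptyset$, the audit returns a uniformly random arm with probability $Mp$, and $a$ otherwise.

### 3.3. The Meta-Algorithm

Let $k=2+\lceil\log\log(T+1)\rceil$. Every $k$-th stack entry is an *audit entry*, $Y_{b,s}=X_{b,ks}$, and is never shown to $\Pi$. The counter $N_b$ records how many entries of stack $b$ have been *served*. The base algorithm makes a new request only after it receives a sample.

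**Algorithm 1 (Audited Replay).** Initialize $N_b=0$ for all $b$. In each round $t$:

1. Let $a$ be the current request of $\Pi$. Set $n=N_a+1$, $\gamma=1/(Kn(n+1))$ and $p=\gamma/(2M^3)$. Draw $\xi\sim\mathrm{Bernoulli}(Mp)$.
2. If $n\le H_a$ (a *covered* round), run the audit on $a$ with tolerance $\gamma$ and $d_b=\lfloor\max\{H_b,N_b\}/k\rfloor$. Play the returned arm and discard its reward.
3. If $n>H_a$ and $\xi=0$, play $a$, which reveals $X_{a,n}$. If $n>H_a$ and $\xi=1$, play a uniformly random arm and discard its reward.
4. If $\xi=0$, serve the entry: set $N_a=n$ and, unless $k$ divides $n$, give $X_{a,n}$ to $\Pi$.

Discarded rewards are drawn independently of the stacks. We write $a_t,n_t,\gamma_t,L_t,\xi_t$ for the values in round $t$, and $N_b(t)$ for the counters at its start.

## 4. Theoretical Analysis of Audited Replay

### 4.1. Data-Monotonicity and Regret

The analysis rests on two properties of the audit. Complete proofs of all results are in Appendix B, unless given in place.

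**Lemma 1 (Audit).** *Fix $a$, $\gamma$ and the counts $(d_b)$, and let $B$ be the returned arm.*

*(a) $\mathbb E\mu_B$ depends on the counts only through $I$, and is nondecreasing in $I$ under inclusion.*

*(b) For every optimal arm $b$, with $s=\min\{d_a+1,d_b+1,T^2\}$,*
$$\mathbb E\Delta_B\le\min\big\{\Delta_a,\ 34\sqrt{L^3/s}\big\}+3\gamma.$$

*Proof sketch.* The weights $x_i$ are scaled so that the gain they guarantee is the common level $v(I)$. When the estimates are accurate, a new candidate can displace old ones only by raising this level, and the rise outweighs the loss. The estimates fail with probability at most $\gamma/M^2$. The growth of the term $\gamma|I|/M^2$ pays for these failures, because the exact tests make each candidate's contribution nonnegative.

Let $P_a(T)$ be the number of pulls of $a$ in the first $T$ steps of $\Pi$ on the non-audit entries. This is an ordinary run of $\Pi$ on $\nu$. Let $\kappa=k/(k-1)\le2$, and define
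$$S_t=\min\Big\{H_{a_t},\ \max_{b:\Delta_b=0}\max\{H_b,N_b(t)\},\ T^2\Big\}.$$
We read $1/0$ as $\infty$.

**Theorem 1 (Data-Monotonicity of Audited Replay).** *Let $\pi$ be Audited Replay with any base algorithm $\Pi$.*

*(a) For every $\nu$ and $t$, $\mathbb E\mu_{A_t}$ is nondecreasing in each $H_a$. In particular, $\pi$ is data-monotone.*

*(b) Let $\mathcal C$ be the set of covered rounds with $\xi_t=0$. Then*
$$\mathrm{Reg}(\pi,\nu,H)\le8+\sum_a\Delta_a\,\mathbb E\big(\kappa P_a(T)-H_a\big)_++\mathbb E\sum_{t\in\mathcal C}\min\Big\{\Delta_{a_t},\,34\sqrt{kL_t^3/S_t}\Big\}.$$

*(c) $\mathrm{Reg}(\pi,\nu,H)$ is at most $8$ plus $\kappa$ times the regret of $\Pi$ on $\nu$.*

Since $\kappa\to1$, part (c) preserves every expected-regret guarantee of $\Pi$. This includes guarantees that exploit linear, metric or combinatorial structure on a finite action set.

### 4.2. Case Study: kl-UCB and Thompson Sampling

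The kl-UCB algorithm of Garivier and Cappé (2011) plays each arm once. It then plays the arm with the largest index $U_a(t)=\max\{q:n\,\mathrm{kl}(\hat\mu_{a,n},q)\le f(t)\}$. Here $\hat\mu_{a,n}$ is the mean of the arm's $n$ samples and $f(t)=\log t+3\log\log t$.

**Theorem 2 (Finite-Time Regret).** *Let $\pi$ be Audited Replay with base kl-UCB. Let $u_a=24\log(KT)/\Delta_a^2$, and let $H_*$ be the largest count of an optimal arm. Then $\mathrm{Reg}(\pi,\nu,H)$ is at most*
$$\sum_{a:\Delta_a>0}\bigg[\Delta_a(u_a-H_a)_++\min\{u_a,H_a\}\min\Big\{\Delta_a,\frac{C\log^2(KT)}{\sqrt{\min\{H_a,H_*,T^2\}}}\Big\}\bigg]+C\log\log(3T).$$
*Moreover,*
$$W(\pi,H)\le C\log^2(KT)\Big(1+\frac{T}{\sqrt{1+h+T/K}}\Big).$$

The first term has the form of the bound that Banerjee et al. prove for Artificial Replay. The second is small once arm $a$ and an optimal arm are both well covered, whatever the coverage of the other arms. Theorem 5(b) shows that some dependence on $H_*$ is unavoidable. As $T$ grows, however, the second term is of lower order.

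**Theorem 3 (Asymptotic Optimality).** *Suppose that $\Pi$ does not depend on $T$, and that $\mathbb EP_a(T)/\log T\to1/\mathrm{kl}(\mu_a,\mu^*)$ for every suboptimal arm of every Bernoulli instance with means in $(0,1)$. Then on each such instance, uniformly in $H$, Audited Replay satisfies*
$$\mathrm{Reg}(\pi,\nu,H)\le\sum_{a:\Delta_a>0}\Delta_a\Big(\frac{\log T}{\mathrm{kl}(\mu_a,\mu^*)}-H_a\Big)_++o(\log T).$$

The hypothesis holds for kl-UCB (Garivier and Cappé 2011) and for Thompson sampling (Kaufmann et al. 2012). The bound is optimal because the argument of Lai and Robbins (1985) forces a consistent algorithm to have $(1-o(1))\log T/\mathrm{kl}(\mu_a,\mu^*)$ samples of arm $a$ in total.

## 5. The Price of Avoiding Harm

### 5.1. IIData Algorithms

A deterministic base algorithm for $K$ arms is IIData if, whenever it chooses arm $a$, it still chooses $a$ after receiving further samples of other arms. Banerjee et al. (2022, Theorem 2) prove that Full Start and Artificial Replay then have the same regret distribution.

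**Theorem 4 (One Sample Hurts).** *Suppose that, when all arms are Bernoulli$(1/2)$, $\Pi$ plays at least two different arms in its first $T$ steps with positive probability. Then there is an arm $b$ with the following property. On every Bernoulli instance with means in $(0,1)$ and unique optimal arm $b$, one historical sample of $b$ makes the regret of Artificial Replay strictly larger than with no data. If $\Pi$ is IIData, the same holds for Full Start.*

*Proof.* On fixed stacks and with fixed internal randomness, the requests $\tilde a_1,\tilde a_2,\dots$ of $\Pi$ do not depend on $H$. Given one sample of $b$, Artificial Replay plays the first $T$ requests that remain after the first $b$ is deleted. If $b$ is optimal, the regret therefore increases by
$$\mathbb E\big[\Delta_{\tilde a_{T+1}}\mathbf 1\{b\in\{\tilde a_1,\dots,\tilde a_T\}\}\big].$$
When two arms occur among the first $T$ requests, one of them differs from $\tilde a_{T+1}$. So for some $b$, the event that $b$ occurs among them and $\tilde a_{T+1}\ne b$ has positive probability under Bernoulli$(1/2)$ arms. By absolute continuity, it has positive probability under every Bernoulli instance with means in $(0,1)$. The last claim follows from the cited theorem. ∎

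An algorithm that fails the hypothesis never leaves its first arm on a Bernoulli instance, so its worst-case regret is linear.

### 5.2. Arbitrary Algorithms

The harm in our opening example is suffered by every algorithm that uses incomplete data well.

**Theorem 5 (Gain Forces Harm).** *For every warm-start algorithm $\pi$ there is an arm $a$ such that the following hold.*

*(a) There is a Bernoulli instance $\nu$ such that, for every $H$ with $H_a=0$ and $W(\pi,H)\le T/60$,*
$$\mathrm{Reg}(\pi,\nu,0)\le\frac{\sqrt T}{K}\qquad\text{and}\qquad\mathrm{Reg}(\pi,\nu,H)\ge\frac{T^{3/2}}{32000\,W(\pi,H)^2}.$$

*(b) If $\pi$ is harmless, there is a Bernoulli instance $\nu'$ with unique optimal arm $a$ such that $\mathrm{Reg}(\pi,\nu',H)\ge T/(40\sqrt{1+T/K})$ for every $H$ with $H_a=0$.*

For example, let $K\le T$ and give $T$ samples to every arm except $a$. The unconstrained minimax regret is then $\tilde\Theta(\sqrt T)$. Any algorithm that attains it has an instance on which this data raises its regret from at most $\sqrt T/K$ to $\tilde\Omega(\sqrt T)$. Any harmless algorithm has worst-case regret $\Omega(\sqrt{KT})$, as if it had no data.

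An algorithm could be tailored in advance to one particular uncovered arm. To exclude this, let $\overline W(\pi,H)$ be the maximum of $W(\pi,\cdot)$ over all permutations of $H$. It equals $W(\pi,H)$ for algorithms that treat the arm labels symmetrically.

**Theorem 6 (The Trade-off).** *Let $K,T\ge2$ and $\lambda\ge1$.*

*(a) Every $\lambda$-harmless algorithm satisfies, for all $H$,*
$$\overline W(\pi,H)\ge\frac{T}{40\sqrt{1+\tau_\lambda(H)}}.$$

*(b) There is a $\lambda$-data-monotone algorithm that satisfies, for all $H$,*
$$\overline W(\pi,H)\le C\log^2(KT)\Big(1+\frac{T}{\sqrt{1+\tau_\lambda(H)}}\Big).$$

*Proof sketch.* When all arms are tied and there is no data, some arm gets at most $T/K$ pulls in expectation. If this arm is made slightly worse, the regret is proportional to its number of pulls. So no dataset may raise that number above $\lambda T/K$, which limits how well the algorithm can detect that the arm is slightly better. For (b) we use Audited Replay when $\lambda<12$, and the algorithm of Appendix A otherwise.

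### 5.3. Metric Bandits

Now let the actions be the points of $[0,1]$ and let the mean reward be $1$-Lipschitz. A profile specifies finitely many sample locations and their counts.

**Corollary 1.** *For every harmless algorithm there is a profile under which its worst-case regret is at least $T^{2/3}/80$, although worst-case regret $\tilde O(T^{5/9})$ is achievable under the same profile.*

## 6. Conclusion

Correct historical data can hurt a bandit algorithm, and it must sometimes hurt one that is minimax optimal. Audited Replay removes the harm for any base algorithm. Doing so costs nothing in the leading asymptotic term, and up to a factor $\sqrt K$ in the worst case.

Directions for future work include *(i)* closing the logarithmic gap in Theorem 6, *(ii)* determining the full trade-off for linear and metric bandits, and *(iii)* reducing the data read by the audit, which can be of order $T^2$ samples per arm. We have not optimized constants or evaluated the algorithms empirically.

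## References

Banerjee S, Sinclair SR, Tambe M, Xu L, Yu CL (2022) Artificial Replay: A meta-algorithm for harnessing historical data in bandits. arXiv:2210.00025.

Bousquet O, Daniely A, Kaplan H, Mansour Y, Moran S, Stemmer U (2022) Monotone learning. *COLT*.

Cheung WC, Lyu L (2024) Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

Garivier A, Cappé O (2011) The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.

Garivier A, Ménard P, Stoltz G (2019) Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44(2).

Hou Y, Zhong Z, Tan VYF (2026) On the benefits of free exploration for regret minimization in multi-armed bandits. arXiv:2605.25789.

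Joulani P, György A, Szepesvári C (2013) Online learning under delayed feedback. *ICML*.

Kaufmann E, Korda N, Munos R (2012) Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1).

Lattimore T (2015) The Pareto regret frontier for bandits. arXiv:1511.00048.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Lehmann EL, Romano JP (2005) *Testing Statistical Hypotheses*, 3rd ed. Springer.

Mandel T, Liu YE, Brunskill E, Popović Z (2015) The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*.

Peng Y, Chen CH, Fu MC, Hu JQ (2015) Non-monotonicity of probability of correct selection. *Winter Simulation Conference*.

Pestov V (2022) A universally consistent learning rule with a universally monotone error. *JMLR* 23.

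Sentenac F, Lee I, Szepesvári C (2025) Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259.

Shivaswamy P, Joachims T (2012) Multi-armed bandit problems with history. *AISTATS*.

## Appendix A. Capped Replay

For $\lambda\ge12$ we replay data into successive elimination (Even-Dar et al. 2006) and cap the online exploration of each arm. Let $n(H)$ be the largest integer $n\in[0,T^2]$ with
$$\sum_a(n-H_a)_+\le T/2\qquad\text{and}\qquad(n-h)_+\le\lambda T/(4K).$$
It is nondecreasing in $H$. Let $\rho_s=\sqrt{\log(2KT^2)/s}$, and let $\bar X_{a,s}$ be the mean of the first $s$ entries of stack $a$.

**Algorithm 2 (Capped Replay).** With probability $1/T$, play uniformly at random in all rounds. Otherwise set $\mathcal A_0=[K]$ and proceed as follows.

1. For $s=1,\dots,n(H)$, obtain $X_{a,s}$ for each $a\in\mathcal A_{s-1}$, playing $a$ only if $s>H_a$. Set
$$\mathcal A_s=\Big\{a\in\mathcal A_{s-1}:\bar X_{a,s}\ge\max_{b\in\mathcal A_{s-1}}\bar X_{b,s}-4\rho_s\Big\}.$$
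2. In the remaining rounds, of which there are at least $T/2$, play uniformly from $\mathcal A_{n(H)}$.

**Proposition 1.** *For $\lambda\ge12$, Capped Replay is $\lambda$-data-monotone and*
$$W(\pi,H)\le C\sqrt{\log(KT)}\Big(1+\frac{T}{\sqrt{1+\tau_\lambda(H)}}\Big).$$

## Appendix B. Omitted Proofs

### B.1. Section 4.1 Proofs

We begin with a deterministic property of the weights.

**Lemma 2.** *Let $I\subseteq I'$ with $|I'|\le M$. For $i\in I'$ let $\ell_i\in\mathbb R$ and $e_i>0$, and suppose that $\psi_i\in[\ell_i,\ell_i+e_i]$ whenever $\ell_i>0$. Define $v$ and $x_i$ as in Step 3 of the audit, and let $F(I)=\sum_{i\in I}x_i(I)\psi_i$. Then*
$$F(I')\ge F(I)\ge v(I)\ge\ell_i-2e_i\log(1+M)\quad\text{for all }i\in I.$$

*Proof.* The last inequality follows from $q_i(v(I))\le1$. For the others, discard the indices with $\ell_i\le0$, since their $q_i$ vanish on $[0,\infty)$. Put $\alpha_i=(\psi_i-\ell_i)/\ell_i\in[0,e_i/\ell_i]$ and
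$$G(u)=u+u\sum_{i\in I}\alpha_iq_i(u).$$
By (1) and continuity, either $v(I)=0$ or $\sum_{i\in I}q_i(v(I))=1$. In both cases $F(I)=G(v(I))\ge v(I)$. The same identity for $I'$, after dropping the nonnegative terms of $I'\setminus I$, gives $F(I')\ge G(v(I'))$. Also $v(I')\ge v(I)$.

It remains to show that $G$ is nondecreasing on $[v(I),\infty)$. It is continuous and piecewise smooth. If $\ell_i>u$, then $u\alpha_i\le e_i$ and $q_i'(u)=-(q_i(u)+1/M)/(2e_i)$. If $\ell_i<u$, then $q_i'(u)=0$. Hence, for $u\ge v(I)$ outside a finite set,
$$G'(u)\ge1-\frac12\sum_{i\in I}\Big(q_i(u)+\frac1M\Big)\ge0.\qquad∎$$

**Proof of Lemma 1.** Define $\ell_i$ and $\varphi_i$ for all $M$ candidates, using the full sequences $Y$. For $i=(b,j)$ put
$$g_i=\mu_b-\mu_a,\qquad\beta_i=\mathbb E\varphi_i,\qquad\psi_i=\frac{g_i(\beta_i-p)}{1-p}.$$

*The tests.* The number of successes in test $i$ has law $\mathrm{Bin}(2^j,(1+g_i)/2)$. The test is nondecreasing in this number and has mean $p$ when $g_i=0$. Thus $\beta_i\ge p$ if $g_i\ge0$, and $\beta_i\le p$ if $g_i\le0$. So $\psi_i\ge0$ on every instance.

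By Hoeffding's inequality, $\mathbb P(Z\ge2^j(1+r_j)/2)\le p$. Hence $\varphi_i=1$ whenever at least $2^j(1+r_j)/2$ coins succeed. If $g_i=ur_j$ with $u\ge2$, a second application gives $1-\beta_i\le p^{(u-1)^2}$. Since $up^{(u-1)^2}$ decreases on $[2,\infty)$,
$$0\le g_i-\psi_i=\frac{g_i(1-\beta_i)}{1-p}\le\frac{2p\,r_j}{1-p}\le r_j\qquad\text{whenever }g_i\ge2r_j.\tag{2}$$

*The estimates.* Let $\mathcal E$ be the event that $\ell_i+2r_j\le g_i\le\ell_i+4r_j$ for all $i=(b,j)$. Hoeffding's inequality for variables in $[-1,1]$ gives $\mathbb P(\mathcal E^c)\le2Mp=\gamma/M^2$. On $\mathcal E$, $\ell_i>0$ implies $g_i>2r_j$, and then (2) gives $\psi_i\in[\ell_i,\ell_i+e_i]$. So Lemma 2 applies on $\mathcal E$.

*The expected reward.* The weights use only odd samples and the tests use only even samples, so they are independent. With $\Psi(I)=\sum_{i\in I}\psi_i$ we obtain
$$\mathbb E\mu_B-\mu_a=p\sum_{i}g_i+(1-p)\Big[(1-2\gamma)\,\mathbb EF(I)+\frac{\gamma|I|}{M^2}\Psi(I)\Big].\tag{3}$$
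The first sum is over all candidates and does not depend on $I$.

*Part (a).* Let $I\subsetneq I'$. On $\mathcal E$ we have $F(I')\ge F(I)$. Off $\mathcal E$ we still have $F(I')\ge0$ and $F(I)\le\Psi(I)$. Hence
$$\mathbb EF(I')-\mathbb EF(I)\ge-\gamma\Psi(I)/M^2.$$
On the other hand, $|I'|\Psi(I')-|I|\Psi(I)\ge\Psi(I)$. So the bracket in (3) does not decrease.

*Part (b).* By (3), $\mathbb E\Delta_B\le\Delta_a+Mp\le\Delta_a+\gamma$. This proves the claim when $\min\{d_a,d_b\}<4$, because then $34\sqrt{L^3/s}>1$.

Otherwise take the largest $j$ with $(b,j)\in I$. Then $2^j\ge s/4$, so $r_j\le\sqrt{8L/s}$. On $\mathcal E$, Lemma 2 and $1\le\log(1+M)\le L$ give $F(I)\ge y$, where $y=(\Delta_a-12r_jL)_+\le1$. By (3),
$$\mathbb E\mu_B-\mu_a\ge-Mp+(1-p)(1-2\gamma)(1-2Mp)\,y\ge y-3\gamma.$$
Therefore $\mathbb E\Delta_B\le\min\{\Delta_a,12r_jL\}+3\gamma$. Finally, $12\sqrt8<34$. ∎

**Proof of Theorem 1.** Generate the coins $\xi_t$ from independent uniform variables that are shared by all profiles. Let $\mathcal G_t$ be generated by the non-audit entries, the randomness of $\Pi$, and $\xi_1,\dots,\xi_{t-1}$. Steps 1 and 4 of Algorithm 1 involve neither $H$ nor the values of audit entries. So $a_t$, $n_t$ and the $N_b(t)$ are $\mathcal G_t$-measurable and are the same for every $H$. The audit entries are independent of $\mathcal G_t$.

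Condition on $\mathcal G_t$. Then $A_t$ has the law of the audit's output for a fixed available set $I_t(H)$, where $I_t(H)=\emptyset$ if the round is not covered. This set is nondecreasing in $H$. Lemma 1(a) now gives part (a).

Define
$$c_t=\begin{cases}\min\big\{\Delta_{a_t},\,34\sqrt{kL_t^3/S_t}\big\}&\text{if }n_t\le H_{a_t},\\ \Delta_{a_t}&\text{otherwise.}\end{cases}$$
Since $d_b+1\ge\max\{H_b,N_b(t)\}/k$, Lemma 1(b) gives $\mathbb E[\Delta_{A_t}\mid\mathcal G_t]\le c_t+3\gamma_t$. In an uncovered round we apply it with all counts zero.

We have $\mathbb P(\xi_t=1\mid\mathcal G_t)\le\gamma_t\le1/2$. Thus $\mathbb E[c_t\xi_t]\le\mathbb E\gamma_t$ and $\mathbb E\gamma_t\le2\mathbb E[(1-\xi_t)\gamma_t]$. Each entry is served at most once, so
$$\sum_t(1-\xi_t)\gamma_t\le\sum_a\sum_{n\ge1}\frac1{Kn(n+1)}=1.$$
Combining these bounds,
$$\mathrm{Reg}(\pi,\nu,H)\le8+\mathbb E\sum_{t:\,\xi_t=0}c_t.\tag{4}$$

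Let $N_a$ be the final counter. At least $N_a/\kappa$ of the served entries of $a$ were given to $\Pi$, which made at most $T$ steps. Hence $N_a\le\kappa P_a(T)$. Exactly $(N_a-H_a)_+$ served entries of $a$ are not covered, so (4) gives (b). Using $c_t\le\Delta_{a_t}$ in (4) gives (c). ∎

### B.2. Section 4.2 Proofs

**Proof of Theorem 2.** Fix an optimal arm $*$. For rewards in $[0,1]$ and $t>K$, Garivier and Cappé (2011, Theorem 10) show that
$$\mathbb P(U_*(t)<\mu^*)\le e\lceil f(t)\log t\rceil e^{-f(t)}.$$
The sum of these bounds over $t\le T$ is $O(\log\log(3T))$.

Let $\theta=4\log(KT)$, so that $f(t)\le\theta$. Call a pull of a suboptimal arm $a$ by kl-UCB *late* if the arm already has $n>2\theta/\Delta_a^2$ samples. Let $V_a$ count the late pulls in the first $T$ steps. At most $1+2\theta/\Delta_a^2\le u_a/2$ pulls of $a$ are not late.

At a late pull, Pinsker's inequality gives $U_a(t)<\hat\mu_{a,n}+\Delta_a/2$. So either $U_*(t)<\mu^*$ or $\hat\mu_{a,n}>\mu_a+\Delta_a/2$. The second event has probability at most $e^{-\theta}$ for each such pair $(a,n)$. Hence
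$$\mathbb E\sum_aV_a\le O(\log\log(3T))+KTe^{-\theta}=O(\log\log(3T)).$$

Since $N_a\le2P_a(T)\le\lfloor u_a\rfloor+2V_a$, the entries with index $n>u_a$ contribute $O(\log\log(3T))$ to (4). Among the entries with $n\le u_a$, at most $(u_a-H_a)_+$ are uncovered and at most $\min\{u_a,H_a\}$ are covered. For the covered ones, $S_t\ge\min\{H_a,H_*,T^2\}$ and $\sqrt{kL_t^3}=O(\log^2(KT))$. This proves the first bound.

For the second bound, note that an entry with $n\le u_a$ has $\Delta_a\le\sqrt{24\log(KT)/n}$. We bound the total contribution of these entries to (4) in three ways.

- It is at most $T$.
- It is at most $\sum_a2\sqrt{24N_a\log(KT)}\le2\sqrt{24KT\log(KT)}$.
- If $h\ge1$, it is $O(\log^2(KT)(1+T/\sqrt h))$, because uncovered entries have $n>h$ and covered entries have $S_t\ge\min\{h,T^2\}$.

Take the smallest of the three and use $1+h+T/K\le3\max\{1,h,T/K\}$. ∎

**Proof of Theorem 3.** For suboptimal $a$ write $\chi_a=1/\mathrm{kl}(\mu_a,\mu^*)$. Lai and Robbins (1985, Theorem 2) show that an algorithm whose regret is $o(T^\alpha)$ for all $\alpha>0$ on all these instances satisfies
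$$\mathbb P\big(P_a(T)\ge(1-\varepsilon)\chi_a\log T\big)\to1\qquad\text{for every }\varepsilon>0.$$
Together with convergence of the means and the identity $|x|=x+2(-x)_+$, this gives $P_a(T)/\log T\to\chi_a$ in $L^1$. Since $\kappa\to1$,
$$\mathbb E(\kappa P_a(T)-H_a)_+\le(\chi_a\log T-H_a)_++o(\log T)$$
uniformly in $H$. It remains to bound the last term of Theorem 1(b).

Let $s=\lceil\sqrt{\log T}\rceil$. Let $\mathcal F$ be the event that $\Pi$ plays optimal arms in at least half of its first $s$ steps, and that $P_a(T)\le\log^2T$ for every suboptimal $a$. By Markov's inequality, $\mathbb P(\mathcal F)\to1$.

On $\mathcal F$, consider $t\in\mathcal C$ with $a_t$ suboptimal and $n_t>2s$. The base algorithm has already received at least $s$ samples, so some optimal arm $b$ has $N_b(t)\ge s/(2K)$. Since $H_{a_t}\ge n_t$, we get $S_t\ge s/(2K)$. Also $n_t\le2\log^2T$ and $J=O(\log T)$, so $L_t=O(\log\log T)$. Hence $c_t\le\eta_T$, where
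$$\eta_T=O\big((\log\log T)^2/(\log T)^{1/4}\big)\to0.$$
The last term of Theorem 1(b) is therefore at most
$$\sum_{a:\Delta_a>0}\Big(2s+2\eta_T\,\mathbb EP_a(T)+2\,\mathbb E[P_a(T)\mathbf 1_{\mathcal F^c}]\Big).$$
This does not depend on $H$, and it is $o(\log T)$ by the $L^1$ convergence. ∎

### B.3. Appendix A Proof

**Proof of Proposition 1.** Define $\mathcal A_s$ from the stacks for all $s\le T^2$. These sets do not depend on $H$. Let $D_s$ be the average gap over $\mathcal A_s$, and let $\sigma_a$ be the number of $s\in[T^2]$ with $a\in\mathcal A_{s-1}$.

Let $R(H)$ be the expected regret of Steps 1 and 2 given the stacks. Arm $a$ is played $(\min\{\sigma_a,n(H)\}-H_a)_+$ times in Step 1, and each round of Step 2 costs $D_{n(H)}$. Including the uniform branch,
$$\mathrm{Reg}(\pi,\nu,H)=D_0+(1-1/T)\,\mathbb ER(H).$$

Let $\mathcal E$ be the event that $|\bar X_{a,s}-\mu_a|\le\rho_s$ for all $a$ and all $s\in[T^2]$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le1/(2KT^2)$. Since $R(H)\le T\max_a\Delta_a\le TKD_0$, we have $\mathbb E[R(H)\mathbf 1_{\mathcal E^c}]\le D_0$ for every $H$.

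On $\mathcal E$, an arm removed at step $s$ has gap greater than $2\rho_s$. So optimal arms survive, and every arm of $\mathcal A_s$, $s\ge1$, has gap at most $6\rho_s$. If $n<n'$, every arm of $\mathcal A_n\setminus\mathcal A_{n'}$ therefore has gap greater than $2\rho_{n'}\ge D_{n'}/3$. Hence $D_{n'}\le3D_n$ whenever $n\le n'$.

*Data-monotonicity.* Let $H\le H'$, $n=n(H)$ and $n'=n(H')\ge n$. Let $Q$ be the Step 1 regret under $H$ of the arms outside $\mathcal A_n$. Then $R(H)\ge Q+TD_n/2$.

These arms have $\sigma_a\le n$, so their Step 1 regret under $H'$ is at most $Q$. Under $H'$, each arm of $\mathcal A_n$ is played at most $\lambda T/(4K)$ times in Step 1. Thus on $\mathcal E$,
$$R(H')\le Q+\tfrac{\lambda}{4}TD_n+3TD_n\le(\lambda/2+6)\,R(H)\le\lambda R(H).$$
It follows that
$$\mathrm{Reg}(\pi,\nu,H')\le2D_0+\lambda(1-1/T)\,\mathbb ER(H)\le\lambda\,\mathrm{Reg}(\pi,\nu,H).$$

*Worst case.* Let $n=n(H)\ge1$ and work on $\mathcal E$. For an arm $a$, let $s=\min\{\sigma_a,n\}$. If $s\ge2$ then $\Delta_a\le6\rho_{s-1}\le9\rho_s$, and if $s=1$ then $\Delta_a\le9\rho_s$ trivially. The function $(s-H_a)_+/\sqrt s$ is nondecreasing in $s$, so arm $a$ costs at most $9\rho_n(n-H_a)_+$ in Step 1. Hence
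$$R(H)\le\tfrac92T\rho_n+6T\rho_n.$$
Including the trivial case $n=0$, the regret is at most $2+15T\sqrt{\log(2KT^2)/(1+n(H))}$.

The real number $\tau_\lambda(H)/4$ satisfies both constraints that define $n(H)$. Therefore $1+n(H)\ge\min\{(1+\tau_\lambda(H))/5,\,T^2\}$, which completes the proof. ∎

### B.4. Section 5 Proofs

Let $\nu^{a,\varepsilon}$ be the Bernoulli instance in which arm $a$ has mean $1/2+\varepsilon$ and all other arms have mean $1/2$. Let $m_a^\varepsilon(H)$ be the expected number of online pulls of $a$ by $\pi$ on this instance, and write $m_a(H)=m_a^0(H)$. Then $\sum_am_a(H)=T$. For $\varepsilon>0$,
$$\mathrm{Reg}(\pi,\nu^{a,\varepsilon},H)=\varepsilon\big(T-m_a^\varepsilon(H)\big),\qquad\mathrm{Reg}(\pi,\nu^{a,-\varepsilon},H)=\varepsilon\,m_a^{-\varepsilon}(H).\tag{5}$$

**Lemma 3.** *Fix $a$ and $H$, and abbreviate $m=m_a(H)$ and $m^\varepsilon=m_a^\varepsilon(H)$. For $|\varepsilon|\le1/4$,*
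$$(m-m^\varepsilon)^2\le6T\varepsilon^2(m+H_a)\max\{m,m^\varepsilon\}.\tag{6}$$
*Consequently:*

*(a) If $|\varepsilon|\le1/(10\sqrt{1+m+H_a})$, then $|m-m^\varepsilon|\le T/4$.*

*(b) $W(\pi,H)\ge T/(40\sqrt{1+m+H_a})$.*

*(c) If $\pi$ is $\lambda$-harmless, then $m_a(H)\le\lambda\,m_a(0)$.*

*Proof.* Consider the joint law of the historical data and the online trajectory. By the chain rule, the divergence of its law under $\nu^{a,0}$ from its law under $\nu^{a,\varepsilon}$ is
$$(m+H_a)\,\mathrm{kl}(1/2,1/2+\varepsilon)\le3\varepsilon^2(m+H_a).$$
Apply data processing to the event that $a$ is played in a uniformly random round. This shows that the divergence is at least $\mathrm{kl}(m/T,m^\varepsilon/T)$. Now (6) follows from
$$\mathrm{kl}(x,y)=\int_y^x\frac{x-z}{z(1-z)}\,dz\ge\frac{(x-y)^2}{2\max\{x,y\}}.$$

For (a), the right side of (6) is at most $0.06\,T^2<T^2/16$.

For (b), take $\varepsilon=1/(10\sqrt{1+m+H_a})$. By (a), the two regrets in (5) sum to at least $\varepsilon T/2$.

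For (c), harmlessness on $\nu^{a,-\varepsilon}$ gives $m_a^{-\varepsilon}(H)\le\lambda\,m_a^{-\varepsilon}(0)$. Let $\varepsilon\downarrow0$ and use (6). ∎

**Proof of Theorem 5.** Choose $a$ with $m_a(0)\le T/K$.

(a) Let $\varepsilon=1/(5\sqrt T)$ and $\nu=\nu^{a,-\varepsilon}$. For any profile with $H_a=0$, (6) gives $|m-m^{-\varepsilon}|\le\frac12\max\{m,m^{-\varepsilon}\}$. Thus $m/2\le m^{-\varepsilon}\le2m$.

For the profile $0$, this yields $\mathrm{Reg}(\pi,\nu,0)\le2\varepsilon T/K\le\sqrt T/K$. For the profile $H$, write $W=W(\pi,H)\le T/60$. Lemma 3(b) gives
$$m_a(H)\ge\frac{T^2}{1600W^2}-1\ge\frac{T^2}{3200W^2}.$$
Hence $\mathrm{Reg}(\pi,\nu,H)\ge\varepsilon\,m_a(H)/2\ge T^{3/2}/(32000W^2)$.

(b) Let $\varepsilon=1/(10\sqrt{1+T/K})$ and $\nu'=\nu^{a,\varepsilon}$. Lemma 3(c) gives $m_a(H)\le T/K\le T/2$. Lemma 3(a) then gives $m_a^\varepsilon(H)\le3T/4$. By (5), the regret is at least $\varepsilon T/4$. ∎

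**Proof of Theorem 6.** (a) Choose $a$ with $m_a(0)\le T/K$, and permute $H$ so that $H_a=h$. Lemma 3(c) gives $m_a(H)+H_a\le h+\lambda T/K$.

Some arm $b$ also has $m_b(H)+H_b\le\tau(H)$. Otherwise we would have $\sum_bm_b(H)>\sum_b(\tau(H)-H_b)_+=T$. Applying Lemma 3(b) to $a$ and to $b$ proves the claim.

(b) For $\lambda\ge12$, use Proposition 1. For $\lambda<12$, use Audited Replay with base kl-UCB. It is data-monotone by Theorem 1(a), and the bound follows from Theorem 2 because $\tau_\lambda(H)\le12(h+T/K)$. Both upper bounds are invariant under permutations of $H$. ∎

**Proof of Corollary 1.** Split $[0,1]$ into $K=\lceil T^{1/3}\rceil$ equal cells. Let $f_a$ be the tent function that equals $1$ at the center of cell $a$ and vanishes outside its interior. For $|\varepsilon|\le1/(2K)$, the Bernoulli instance with mean $1/2+\varepsilon f_a$ is $1$-Lipschitz.

On this instance, redefine $m_a^\varepsilon=\mathbb E\sum_tf_a(A_t)$. Then (5) still holds, and $\sum_am_a\le T$. Since $f_a^2\le f_a$, Lemma 3 also holds in this range of $\varepsilon$, with $H_a=0$, for every profile that has no samples in the interior of cell $a$. In the data-processing step, use a coin with success probability $T^{-1}\sum_tf_a(A_t)$.

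Choose $a$ with $m_a(0)\le T/K\le\min\{T^{2/3},T/2\}$. Repeat the proof of Theorem 5(b) with $\varepsilon=1/(20T^{1/3})$, which needs only parts (a) and (c) of the lemma. For every profile that avoids the interior of cell $a$, the regret is at least $\varepsilon T/4=T^{2/3}/80$.

Now let $N=\lceil T^{4/9}\rceil$ and take the grid $\{0,1/N,\dots,1\}$. Put $T$ samples at each grid point outside the interior of cell $a$. At most $1+N/K=O(T^{1/9})$ grid points have no samples, so the water level on the grid is $\Omega(T^{8/9})$. Run Capped Replay on the grid with $\lambda=\max\{12,N+1\}$, for which $\tau_\lambda=\tau$. By Proposition 1, its regret against the best grid point is $\tilde O(T^{5/9})$. Discretization adds at most $T/N\le T^{5/9}$. ∎
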